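\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\aew}{\tilde f^{\mathrm{AEW}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{theorema}{Theorem}
\renewcommand{\thetheorema}{\Alph{theorema}}
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}[Lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{Definition}[Lemma]{Definition}
\newtheorem{Question}[Lemma]{Question}

\title{On the worst-case risk of the aggregate with exponential weights at every temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

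\begin{document}
\maketitle

\begin{abstract}
The aggregate with exponential weights (AEW) averages a dictionary of at most $M$ functions with weights proportional to $\exp(-nR_n(f)/T)$, where $R_n$ is the empirical risk and $T$ is the temperature. In random design regression with quadratic loss bounded by $1$, AEW is known to be suboptimal in expectation for $T$ below a small constant, and optimal for fixed $T\ge4$.

We prove three results on its worst-case expected excess risk. First, we give upper and lower bounds for all $n$, $M$, $T$ and all values of the Bernstein constant. For $T<4$ and large dictionaries, the price of a low temperature is of order $(4-T)^2\sqrt{(\log M)/n}$. Second, we locate the transition at finite sample size: it occurs at $T=4-(4+o(1))/\log(nM^2)$ if $\log M\ll n^{1/5}$, and at a distance of order $((\log M)/n)^{1/4}$ from $4$ for larger dictionaries. Third, if the response has an arbitrarily small amount of smoothness and $1\ll\log M\ll n$, the worst case at any fixed $T<4$ is asymptotically
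\[
(1-a)^2(1+a)\sqrt{\frac{\log M}{2n}},\qquad\text{where } a(1+a)^2=T.
\]
\end{abstract}

\section{Introduction and main results}

The subject of this article is how the risk of AEW depends on its temperature. We begin with the setup.

Let $Z=(X,Y)$ be a random pair with $Y$ real, and let $Z_i=(X_i,Y_i)$, $i\ge1$, be independent copies of $Z$. The risk and the empirical risk of a function $f$ are
\[
R(f)=\E(Y-f(X))^2,\qquad R_n(f)=\frac1n\sum_{i=1}^n(Y_i-f(X_i))^2 .
\]
Given a finite \emph{dictionary} $F$ and a \emph{temperature} $T>0$, AEW is the function
\[
\aew=\sum_{f\in F}\theta(f)f,\qquad
\theta(f)=\frac{\exp(-nR_n(f)/T)}{\sum_{g\in F}\exp(-nR_n(g)/T)} .
\]
We always assume that $|Y-f(X)|\le1$ almost surely for all $f\in F$. Let $f_F^*$ minimize $R$ in $F$, and let $\cL_f=(Y-f(X))^2-(Y-f_F^*(X))^2$. The \emph{Bernstein condition} with constant $B\ge1$ requires that $\E\cL_f^2\le B\,\E\cL_f$ for all $f\in F$. The value $B=\infty$ means that no condition is imposed.

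\begin{Definition}
For $n\ge1$, $M\ge2$, $T>0$ and $B\in[1,\infty]$, let
\[
\cE_B(n,M,T)=\sup\Big\{\E R(\aew)-\min_{f\in F}R(f)\Big\},
\]
where the supremum is over all distributions and all dictionaries with $|F|\le M$ that satisfy the Bernstein condition with constant $B$. We write $\cE=\cE_\infty$.
\end{Definition}

The benchmark for $\cE$ is the optimal rate of aggregation $(\log M)/n$ of \cite{Tsy}. At high temperatures, this rate is attained by averages of AEW over the sample size \cite{Cat,JRT}, and by AEW itself when the design is fixed \cite{LB,DT}. For AEW with random design, two articles describe what is known.

Lecu\'e and Mendelson \cite[Theorem A]{LM} proved that $\cE(n,2,T)\ge c_2/\sqrt n$ for large odd $n$ and $T\le c_1$, where $c_1$ is a small unspecified constant. They also obtained a lower bound of order $\sqrt{(\log M)/n}$ in probability when $M$ is of order $\sqrt{n\log n}$ \cite[Theorem B]{LM}. This does not give a bound in expectation, because the excess risk of an aggregate can be negative. Under the Bernstein condition, they showed that the rate at low temperatures is at most of order $B(\log M)/n$ \cite[Theorem C]{LM}.

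H{\o}gsgaard, Rebeschini and Wegel \cite{HRW} recently settled the high-temperature case. They proved the upper bound $T(\log M)/(n+1)$ for $T\ge4$, and showed that it is tight to first order for large $M$. Their results leave open the range $c_1<T<4$, as well as the dependence on $M$ and $T$ of the expected risk in the suboptimal regime.

\begin{Question}
How large is $\cE_B(n,M,T)$, and at which temperature does it cease to be of order $(\log M)/n$?
\end{Question}

Throughout, we use the notation
\[
\rho=\frac{\log M}{n},\qquad \delta=\Big(1-\frac T4\Big)_+ .
\]
For $s>0$, let
\[
\Psi_s=\min\Big\{1,\ T\rho+\min\{\delta^2\sqrt\rho,\ \delta B\rho\}\cdot\min\{1,\ Me^{-s/(2\delta)}\}\Big\},
\]
where the product is $0$ if $\delta=0$.

\begin{theorema}\label{thA}
For every $0<\eta<1$ there are constants $c(\eta),C(\eta)>0$ such that, for all $n\ge1$, $M\ge2$, $T>0$ and $B\in[1,\infty]$,
\[
c(\eta)\,\Psi_{1+\eta}\le\cE_B(n,M,T)\le C(\eta)\,\Psi_{1-\eta}.
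\]
\end{theorema}

For every fixed $T<4$, Theorem \ref{thA} shows that $\cE(n,M,T)$ is of order $\min\{1,\sqrt{(\log M)/n}\}$ for all $n$ and $M$. This extends the lower bound in expectation of \cite{LM} to the largest possible range of fixed temperatures, and gives it the right dependence on $M$. At these temperatures $\cE_B$ is of order $\min\{1,\sqrt\rho,B\rho\}$, so the factor $B$ in \cite[Theorem C]{LM} is needed in the worst case.

The constants in Theorem \ref{thA} do not depend on $T$, so the theorem also describes the passage from the slow rate to the fast one. For example, if $T<4$ and $\log M\ge4/(4-T)$, then
\[
\cE(n,M,T)\asymp\min\bigg\{1,\ \frac{T\log M}{n}+(4-T)^2\sqrt{\frac{\log M}{n}}\bigg\}
\]
with absolute constants. Closer to $4$, the second term is damped by the factor $Me^{-(2+o(1))/(4-T)}$. As a result, AEW stays optimal slightly below $4$, and one can say how far.

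\begin{theorema}\label{thB}
Let $n\to\infty$, let $M=M_n\ge2$ satisfy $\log M=o(n)$, and let $T=T_n>0$ be bounded.
\begin{enumerate}
\item Suppose that $\log M=o(n^{1/5})$, and fix $0<\eta<1$. Then
\begin{align*}
T\ge4-\frac{4(1-\eta)}{\log(nM^2)}\quad&\Longrightarrow\quad \cE(n,M,T)=O(\rho),\\
T\le4-\frac{4(1+\eta)}{\log(nM^2)}\quad&\Longrightarrow\quad \cE(n,M,T)/\rho\to\infty .
\end{align*}
\item Suppose that $\liminf n^{-1/5}\log M>0$. Then $\cE(n,M,T)=O(\rho)$ if and only if $(4-T)_+=O(\rho^{1/4})$.
\item If $M=n^{\beta+o(1)}$ and $T=4-4\tau/\log n$, with $\beta\ge0$ and $\tau>0$ fixed, then
\[
\cE(n,M,T)=n^{-\gamma+o(1)},\qquad
\gamma=\min\Big\{1,\ \frac12+\Big(\frac1{2\tau}-\beta\Big)_+\Big\}.
\]
\end{enumerate}
\end{theorema}

Our last result gives the leading constant in the whole low-temperature regime. When the losses lie in a lattice, the risk of AEW is sensitive to arithmetic; the parity of $n$ in \cite{LM} is an example. We exclude such effects by a weak smoothness condition.

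\begin{Definition}
Let $\cE^{(I)}(n,M,T)$ be defined as $\cE(n,M,T)$, with the supremum restricted to distributions for which $Y$ has a conditional density $p(y|x)$ that, for almost every $x$, is absolutely continuous on $\R$ and has Fisher information $\int(\partial_yp)^2/p\,dy\le I$.
\end{Definition}

The condition holds, for instance, if $Y$ contains an independent additive noise with a smooth density of width of order $I^{-1/2}$. We let $I\to\infty$, so this noise may vanish in the limit. For $0<T<4$, let $a\in(0,1)$ be the solution of $a(1+a)^2=T$, and set
\[
\kappa(T)=(1-a)^2(1+a).
\]

\begin{theorema}\label{thC}
Fix $0<T<4$. If $n,M,I\to\infty$ and $I^2(\log M)/n\to0$, then
\[
\cE^{(I)}(n,M,T)=(\kappa(T)+o(1))\sqrt{\frac{\log M}{2n}} .
\]
In particular, the right-hand side is a lower bound for $\cE(n,M,T)$ whenever $M\to\infty$ and $\log M=o(n)$.
\end{theorema}

The function $\kappa$ decreases from $1$ to $0$. It satisfies $\kappa(T)=1-T+O(T^2)$ as $T\downarrow0$, and $\kappa(T)=(1+o(1))(4-T)^2/32$ as $T\uparrow4$.

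Section \ref{sec:comments} contains comments on the results, and Section \ref{sec:prelim} collects the tools. The three theorems are then proved in turn. The letters $c,C$ denote positive constants whose values may vary from one occurrence to the next; we indicate the parameters on which they depend.

\section{Comments}\label{sec:comments}

We first give an informal explanation of the shape of $\Psi_s$, which the proofs do not rely on. The excess risk of AEW is the average excess risk under its weights, minus the variance of the predictions under the same weights. If the residuals are close to $1$, this variance cancels a fraction of about $T/4$ of the overfitting. If they are smaller, it cancels more. A hard problem therefore has residuals within $O(\delta)$ of $1$. Its overfitting is $O(\delta\sqrt\rho)$, and a fraction $\delta$ of that survives, which gives $\delta^2\sqrt\rho$.

Next, consider a function whose risk exceeds that of $f_F^*$ by $\lambda$ standard deviations of its empirical excess risk. When it beats $f^*_F$ on the sample, it does so by about $1/\lambda$ standard deviations, and its net effect has the sign of $\delta\lambda-1/\lambda$. It is harmful only if $\lambda^2>1/\delta$, and then it wins with probability at most about $e^{-1/(2\delta)}$.

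The proofs borrow several ideas. The comparison between samples of sizes $n$ and $n+1$ is the method of \cite{HRW}, and Lemma \ref{lem:onestep} extends their tilting inequality below $T=4$. Independent competitors that are slightly worse than $f_F^*$ were used in \cite[Theorem B]{LM}. Proposition \ref{prop:anti} is an inequality of Nazarov type (see \cite{CCK}). An anti-concentration bound for maxima of bounded sums, also based on convexity, appears in \cite[Lemma 1]{CCKK}; we need a relative form with leading constant $1$, which we prove directly. The proof of Theorem \ref{thC} combines integration by parts in the response, as in \cite{LB,DT}, with the individual-sample mutual information of \cite{BZV}. The invariance that results is in the spirit of stochastic stability in spin glasses \cite{AC}. That proof also uses an inequality from \cite{Nis} and an identity of the type studied in \cite{ABT}.

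All our lower bounds can be realized with $Y$ and the dictionary taking values in $[0,1]$, so the theorems also hold in the setting of \cite{HRW}. We do not determine the polynomial factors in $\delta$ that are absorbed by $\eta$ in Theorem \ref{thA}. Nor do we claim that $\kappa(T)$ is the exact constant without smoothness; there, Theorems \ref{thA} and \ref{thC} place the constant between $\kappa(T)$ and an absolute multiple of it.

\section{Preliminary results}\label{sec:prelim}

Index the dictionary so that $f_0=f_F^*$. Let $P$ be the law of $Z$, and let $P_k$ be the empirical measure of $Z_1,\dots,Z_k$. Put
\[
r_j(z)=|y-f_j(x)|,\qquad \ell_j=r_j^2,\qquad \cL_j=\ell_j-\ell_0,\qquad \Delta_j=P\cL_j\ge0 .
\]
Let $\theta^k$ be the weights computed from $Z_1,\dots,Z_k$. We write $\av{\cdot}_k$, $\Var_k$ and $\Cov_k$ for the mean, variance and covariance in the index $j$ under $\theta^k$. We often use the formula $\Cov(u,v)=\frac12\sum_{i,j}\theta_i\theta_j(u_i-u_j)(v_i-v_j)$. Set
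\[
A_k=\E\av{\Delta}_k,\quad D_k=-\E\av{P_k\cL}_k,\quad V_k=\E\Var_k(f(X)),\quad U_k=\max_j(-kP_k\cL_j)\in[0,k],
\]
where $X$ is independent of the sample. The expected excess risk of AEW with $k$ observations is
\[
e_k=A_k-V_k .
\]

Since $T\log(1/\theta^k_j)\ge U_k+kP_k\cL_j$ and the entropy of $\theta^k$ is at most $\log M$,
\begin{equation}\label{eq:entropy}
\av{-kP_k\cL}_k\ge U_k-T\log M .
\end{equation}
If the functions $u_j$ take values in an interval of length $c$, Hoeffding's lemma gives
\begin{equation}\label{eq:max}
\E\max_j(P-P_k)u_j\le c\sqrt{\rho/2}\qquad(k\ge n).
\end{equation}
As $A_k\ge0$ and $A_k+D_k=\E\av{(P-P_k)\ell}_k$, it follows that
\begin{equation}\label{eq:AD}
-T\rho\le D_k\le\sqrt{\rho/2},\qquad A_k\le\sqrt{\rho/2}+T\rho\qquad(k\ge n).
\end{equation}
If $B<\infty$, the inequality $e^{-t}\le1-t+t^2$ for $|t|\le1$ gives $Pe^{-\cL_j/(2B)}\le e^{-\Delta_j/(4B)}$. Hence $\E\max_j(\Delta_j-2P_n\cL_j)\le4B\rho$, and
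\begin{equation}\label{eq:AB}
A_n\le(2T+4B)\rho .
\end{equation}

For a family $u=(u_j)$ of bounded functions, define
\[
\Gamma_k(u)=\E\big[\av{u(Z_{k+1})}_k-\av{u(Z_{k+1})}_{k+1}\big].
\]
By exchangeability, $\Gamma_k(u)=\E\av{Pu}_k-\E\av{P_{k+1}u}_{k+1}$. In particular,
\begin{equation}\label{eq:Gl}
\Gamma_k(\ell)=A_k+D_{k+1},
\end{equation}
and if $0\le u_j\le c$ and $k\ge n$, then \eqref{eq:max} gives
\begin{equation}\label{eq:Gu}
\Gamma_k(u)\le c\sqrt{\rho/2}+\E\av{Pu}_k-\E\av{Pu}_{k+1}.
\end{equation}

The next result compares the probability that a maximum of sums falls just short of a level with the probability that it exceeds that level.

\begin{Proposition}\label{prop:anti}
Let $\xi_1,\dots,\xi_n$ be i.i.d. centered random vectors in $\R^m$ with $|\xi_{ij}|\le b$ and $n\E\xi_{1j}^2=1$ for all $j$. Let $S_j=\sum_i\xi_{ij}$ and $\phi=\max_j(S_j-c_j)$, where the $c_j$ are real numbers. If $w,\lambda>0$ and $\zeta=(w+21b)\lambda\le1/2$, then
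\[
\Pro[-w<\phi\le0]\le\frac{\zeta}{1-\zeta}\Big(\Pro[\phi>0]+\frac1\lambda\sum_j\E(S_j-\lambda)_+\Big).
\]
\end{Proposition}

\begin{proof}
Let $J$ be the smallest index that attains $\phi$. Define $\phi'$ and $J'$ in the same way from $\xi_1,\dots,\xi_{n-1}$, and put $d=\phi-\phi'$. Then $\xi_{nJ'}\le d\le\xi_{nJ}$, so $|d|\le b$.

Fix $s<t$, and let $\psi(y)=\min\{(y-s+3b)_+,\,t-s+5b\}$. We claim that
\begin{equation}\label{eq:ramp}
\xi_{nJ}\psi(\phi)\ge d\,\psi(\phi'+d)\ge\xi_{nJ'}\psi(\phi')+\xi_{nJ'}^2\mathbf 1\{s-b\le\phi'\le t+b\}.
\end{equation}
Since $\psi$ is nonnegative and nondecreasing, we always have $\xi_{nJ}\psi(\phi)\ge d\psi(\phi'+d)\ge d\psi(\phi')\ge\xi_{nJ'}\psi(\phi')$. If $s-b\le\phi'\le t+b$, then $\psi(\phi'+d)=\psi(\phi')+d$ and $\psi(\phi')\ge2b$. In that case $d\mapsto d(\psi(\phi')+d)$ is increasing on $[-b,b]$, which proves \eqref{eq:ramp}.

The pair $(\phi',J')$ is independent of $\xi_n$. By symmetry and \eqref{eq:ramp},
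\[
\E[S_J\psi(\phi)]=n\E[\xi_{nJ}\psi(\phi)]\ge\Pro[s-b\le\phi'\le t+b]\ge\Pro[s<\phi\le t].
\]
Let $Q(y)=\Pro[\phi>y]+\lambda^{-1}\sum_j\E(S_j-\lambda)_+$. Using $S_J\le\lambda+\sum_j(S_j-\lambda)_+$, we obtain
\begin{equation}\label{eq:Q}
Q(s)-Q(t)\le(t-s+5b)\lambda\,Q(s-3b).
\end{equation}

We next show that $(1-16b\lambda)Q(y-3b)\le Q(y)$ for every $y$. This holds for all sufficiently negative $y$, because $\phi$ is bounded. If it holds at $y-3b$, then $Q(y-6b)\le2Q(y-3b)$, and \eqref{eq:Q} gives $Q(y-3b)-Q(y)\le16b\lambda Q(y-3b)$. So it holds at $y$, and hence everywhere. Applying \eqref{eq:Q} once more,
\[
Q(-w)-Q(0)\le\frac{(w+5b)\lambda}{1-16b\lambda}\,Q(-w)\le\zeta Q(-w),
\]
and the result follows by rearranging.
\end{proof}

The lower bounds use two facts on the binomial distribution.

\begin{Lemma}\label{lem:binom}
Let $W$ be a sum of $n$ independent symmetric signs.
\begin{enumerate}
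\item If $0<w<n$ is an integer and $n-w$ is odd, then $\E(W-w)_+\le(n/w)\Pro[W>w]$.
\item For every $0<\alpha<1$ there is $c_\alpha>0$ such that $\Pro[W>w]\ge c_\alpha e^{-(1+\alpha)w^2/(2n)}$ for $0\le w\le c_\alpha n$.
\end{enumerate}
\end{Lemma}

\begin{proof}
For $y>w$ in the support of $W$,
\[
\frac{\Pro[W=y+2]}{\Pro[W=y]}=\frac{n-y}{n+y+2}\le\frac{n-w}{n+w}.
\]
Given $W>w$, the integer $(W-w-1)/2$ is thus stochastically dominated by a geometric variable with mean $(n-w)/(2w)$. This proves the first part.

By Stirling's formula, $\Pro[W=y]\ge cn^{-1/2}\exp(-(1+y^2/n^2)y^2/(2n))$ for $y$ in the support with $|y|\le n/2$. Suppose that $n$ is large and $w/n$ is small, in terms of $\alpha$. Then every $y\in(w,w+2\sqrt n]$ satisfies $y^2/n^2\le\alpha/4$ and $y^2\le(1+\alpha/4)w^2+C(\alpha)n$. Summing over these $y$ proves the second part. For bounded $n$, use $\Pro[W>w]\ge2^{-n}$.
\end{proof}

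\section{Proof of Theorem \ref{thA}}

Throughout this section, $\alpha=\eta/10$. We begin with the upper bound.

\begin{Lemma}\label{lem:onestep}
If $T\ge2$ and $g:[0,1]\to\R$ is nondecreasing and $(T/2)$-Lipschitz, then $\Gamma_n(g(r))\le V_n$.
\end{Lemma}

\begin{proof}
On $[0,1]$, the function $\omega(t)=e^{(1-t^2)/T}$ is decreasing and at least $1$. It is also $(2/T)$-Lipschitz, because $te^{-t^2/T}$ increases on $[0,1]$ when $T\ge2$. Evaluating all functions at $Z_{n+1}$, we get
\[
\av{g(r)}_n-\av{g(r)}_{n+1}=\frac{-\Cov_n(g(r),\omega(r))}{\av{\omega(r)}_n}\le\Var_n(r)\le\Var_n(f).
\]
Now take expectations.
\end{proof}

With $g(t)=(1-\delta)t^2$, the lemma and \eqref{eq:Gl} give
\begin{equation}\label{eq:linear}
e_n\le\delta A_n-(1-\delta)D_{n+1}\qquad(T\ge2).
\end{equation}
For $T\ge4$ this recovers the upper bound of \cite{HRW}. A different choice of $g$ produces the factor $\delta^2$.

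\begin{Proposition}\label{prop:up1}
There is an absolute constant $C$ such that $e_n\le C\big(T\rho+\min\{\delta^2\sqrt\rho,\delta B\rho\}\big)$ for $T<4$. For $T\ge4$, $e_n\le T\rho$.
\end{Proposition}

\begin{proof}
If $T\le2$, then $\delta\ge1/2$, and the claim follows from $e_n\le A_n$, \eqref{eq:AD} and \eqref{eq:AB}. If $T\ge4$, use \eqref{eq:linear} and \eqref{eq:AD}.

Let $2<T<4$. The bound involving $B$ follows from \eqref{eq:linear} and \eqref{eq:AB}. For the other bound, let $h(t)=(t-T/4)_+^2\in[0,\delta^2]$ and $g(t)=t^2-h(t)$, so that $g'(t)=\min\{2t,T/2\}$. By Lemma \ref{lem:onestep}, \eqref{eq:Gl} and \eqref{eq:Gu},
\[
e_n\le-D_{n+1}+\Gamma_n(h(r))\le T\rho+\delta^2\sqrt{\rho/2}+\delta^2\sum_j(\E\theta_j^n-\E\theta_j^{n+1})_+ .
\]
To bound the sum, evaluate the losses at $Z_{n+1}$. By Jensen's inequality,
\[
\log(\theta_j^{n+1}/\theta_j^n)=-\ell_j/T+\log\av{e^{\ell/T}}_{n+1}\ge(\av{\ell}_{n+1}-\ell_j)/T .
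\]
Therefore
\[
T(\theta_j^n-\theta_j^{n+1})\le\theta_j^n(\ell_j-\av\ell_n)+\theta_j^n(\av\ell_n-\av\ell_{n+1}).
\]
The first term on the right has expectation at most $\E\theta_j^n\Delta_j$, and the second term is nonnegative. So the sum is at most $(A_n+\Gamma_n(\ell))/T$, which is at most $C(\sqrt\rho+\rho)$ by \eqref{eq:AD}.
\end{proof}

So far we have only used $D_{n+1}\ge-T\rho$. To obtain the exponential factor, we show that $D_{n+1}$ compensates for $\delta A_n$ in \eqref{eq:linear}.

\begin{Proposition}\label{prop:up2}
If $0<\delta\le\alpha$, then
\[
e_n\le C(\eta)\Big(\rho+\frac{\delta^2\min\{\sqrt n,B\}}{n}\,Me^{-(1-\eta)/(2\delta)}\Big).
\]
\end{Proposition}

\begin{proof}
Put $G_j=n(P-P_n)\cL_j$, $s_j^2=\E G_j^2$ and $d_j=n\Delta_j$, and set
\[
\eps=\alpha\delta,\qquad\lambda^2=\frac{1-3\alpha}{\delta},\qquad d_*=\frac{42}{\alpha^2\delta}.
\]
Let $U=U_n=\max_j(G_j-d_j)$ and $U'=\max_j(G_j-(1-\eps)d_j)$. By \eqref{eq:entropy},
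\[
\eps\av d_n=\av{G-(1-\eps)d}_n-\av{G-d}_n\le U'-U+T\log M .
\]
Also $\frac n{n+1}U_{n+1}\ge U_{n+1}-1\ge U-2$, so $nD_{n+1}\ge\E U-2-T\log M$. Thus \eqref{eq:linear} gives
\begin{equation}\label{eq:UU}
ne_n\le\alpha^{-1}\E(U'-U)-(1-\delta)\E U+C(\eta)\log M .
\end{equation}

Let $\cJ=\{j:d_j\ge d_*\}$. Let $U_\cJ$ and $U'_\cJ$ be the positive parts of the two maxima restricted to $\cJ$, with the value $0$ if $\cJ$ is empty. Whether or not $U'$ is attained in $\cJ$, we have $U'-U\le\eps d_*+U'_\cJ-U_\cJ$. Hence
\begin{equation}\label{eq:layer}
\E(U'-U)\le\frac{42}\alpha+\int_0^\infty\Pro[U_\cJ\le u<U'_\cJ]\,du .
\end{equation}

Fix $u>0$, and define
\[
t_j=u+d_j,\qquad N_u=\{j\in\cJ:t_j\le\lambda s_j\},\qquad\phi=\max_{j\in N_u}\frac{G_j-t_j}{s_j}.
\]
On the event in \eqref{eq:layer}, $G_j\le t_j$ for all $j\in\cJ$, and $G_j>(1-\eps)t_j$ for some $j\in\cJ$. If that index is in $N_u$, then $-\eps\lambda<\phi\le0$.

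For $j\in N_u$, the summands of $G_j/s_j$ are bounded by $2/s_j\le2\lambda/d_*$. If $N_u$ is nonempty, apply Proposition \ref{prop:anti} with $b=2\lambda/d_*$ and $w=\eps\lambda$. Then $\zeta=(\alpha+\alpha^2)(1-3\alpha)\le\alpha(1-\alpha)^2$, so $\zeta/(1-\zeta)\le\alpha(1-\alpha)\le\alpha(1-\delta)$. Since $\phi>0$ implies $U>u$,
\[
\Pro[U_\cJ\le u<U'_\cJ]\le\alpha(1-\delta)\Pro[U>u]+\sum_{j\in N_u}\frac{\E(G_j-\lambda s_j)_+}{\lambda s_j}+\sum_{j\in\cJ\setminus N_u}\Pro[G_j>(1-\eps)t_j].
\]
For $j\in\cJ$, the set of $u$ with $j\in N_u$ has length $(\lambda s_j-d_j)_+$. So each of the two sums has an integral over $u$ of at most
\[
\Sigma=\sum_{j\in\cJ}\int_{\max\{d_j,\lambda s_j\}}^\infty\Pro[G_j>(1-\eps)t]\,dt .
\]
When these bounds are inserted in \eqref{eq:UU}, the terms in $\E U$ cancel. We are left with
\[
ne_n\le C(\eta)\log M+2\Sigma/\alpha .
\]

It remains to bound $\Sigma$. Let $B'=\min\{\sqrt n,B\}\ge1$ and $L=(1-6\alpha)/(2\delta)$. In the range of integration, $t\ge\max\{d_*,\lambda s_j\}$, so $s_j^2+2t/3\le(1+\alpha)t^2/\lambda^2$. Also $s_j\le\min\{\sqrt n,t\}$ and $s_j^2\le Bd_j\le Bt$, so $s_j^2\le B't$. By Bernstein's inequality,
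\[
\Pro[G_j>(1-\eps)t]\le\exp\Big(-\frac{(1-\eps)^2t^2}{2(s_j^2+2t/3)}\Big)\le\exp\Big(-\max\Big\{L,\frac t{4B'}\Big\}\Big).
\]
Hence $\Sigma\le4MB'(L+1)e^{-L}$. Finally, $L=(1-\eta)/(2\delta)+2\alpha/\delta$ and $(L+1)e^{-2\alpha/\delta}\le C(\eta)\delta^2$.
\end{proof}

We turn to the construction behind the lower bound. The variable $W$ is that of Lemma \ref{lem:binom}.

\begin{Proposition}\label{prop:low}
Let $T<4$, and let $w$ be a positive integer such that $n-w$ is odd and
\[
\frac{n}{(1-3\alpha)\delta}\le w^2\le\frac{\alpha\delta n^2}{2}.
\]
Then, with $\sigma=\min\{\alpha\delta/5,\,Bw/(2n)\}$,
\[
\cE_B(n,M,T)\ge\alpha\delta\,\frac{\sigma w}{n}\,\min\{\alpha,\ (M-1)\Pro[W>w]\}.
\]
\end{Proposition}

\begin{proof}
Let $p=\E[(1+e^{-\sigma(W-w)/T})^{-1}]$. For $u>0$ we have $\Pro[W=w-u]\ge\Pro[W=w+u]$, and the values of the integrand at $w-u$ and $w+u$ add up to $1$. Hence $p\ge\Pro[W>w]$. Set $m=\min\{M-1,\lceil\alpha/p\rceil\}$, so that
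\[
(m-1)p\le\alpha,\qquad mp\ge\min\{\alpha,(M-1)\Pro[W>w]\}.
\]

Let $Y=0$, let $X=(\eps_1,\dots,\eps_m)$ be a vector of independent symmetric signs, and take
\[
f_0=\sqrt{1-\sigma-\sigma w/n},\qquad f_j(X)=\sqrt{1-\sigma-\sigma\eps_j}\quad(1\le j\le m).
\]
These functions take values in $[\sqrt{1-2\sigma},1]$. For $j\ge1$ we have $\cL_j=\sigma(w/n-\eps_j)$, $\Delta_j=\sigma w/n$ and $P\cL_j^2\le2\sigma^2\le B\Delta_j$. Let $W_j=nP_n\eps_j$ and $q_j=e^{\sigma(W_j-w)/T}$. The weights are $\theta_j=q_j/(1+\sum_kq_k)$ for $j\ge1$. Sums and products in this proof run over $1,\dots,m$.

We first bound the variance. Let
\[
v=P(f_1-f_0)^2\le\frac{\sigma^2(1+w^2/n^2)}{4(1-2\sigma)} .
\]
The variables $f_j-f_0$ are i.i.d., so $P(f_j-f_0)(f_k-f_0)\ge0$. This gives $V_n\le v\sum_j\E\theta_j(1-\theta_j)$.

Let $\theta'_j$ be the value of $\theta_j$ after the $j$th coordinate of $X_1$ is reversed. The reversal multiplies $\theta_j/(1-\theta_j)$ by $e^{\pm2\sigma/T}$, and so
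\[
|\theta_j-\theta_j'|\ge(1-e^{-2\sigma/T})\,\theta_j(1-\theta_j)\ge\frac{2\sigma}{T+2\sigma}\,\theta_j(1-\theta_j).
\]
Since $\theta_j$ increases with $W_j$, symmetry gives $\E W_j\theta_j=\frac n2\E|\theta_j-\theta_j'|$. Moreover, $5\sigma/2+w^2/n^2\le\alpha\delta$, which implies
\[
\frac{(T+2\sigma)(1+w^2/n^2)}{4(1-2\sigma)}\le\beta:=1-(1-\alpha)\delta .
\]
Therefore $V_n\le(\beta\sigma/n)\sum_j\E W_j\theta_j$. As $w-\beta W_j\ge(1-\beta)w-(W_j-w)_+$, we obtain
\[
e_n\ge\frac\sigma n\sum_j\E\theta_j(w-\beta W_j)\ge\frac\sigma n\Big((1-\alpha)\delta w\sum_j\E\theta_j-m\E(W-w)_+\Big).
\]

Since $1+\sum_kq_k\le\prod_k(1+q_k)$, independence gives $\E\theta_j\ge p(1-p)^{m-1}\ge(1-\alpha)p$. By Lemma \ref{lem:binom}, $\E(W-w)_+\le np/w$. Thus
\[
e_n\ge\frac{\sigma w}{n}\,mp\Big((1-\alpha)^2\delta-\frac n{w^2}\Big)\ge\alpha\delta\,\frac{\sigma w}{n}\,mp .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thA}]
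We always have $e_n\le1$. If $\delta=0$, the upper bound is in Proposition \ref{prop:up1}. That proposition also suffices if $\delta>\alpha$, because the exponential factor is then bounded below in terms of $\eta$. If $0<\delta\le\alpha$, take the better of Propositions \ref{prop:up1} and \ref{prop:up2}.

For the lower bound, we first record two examples with $Y=0$, $f_0=0$ and Bernstein constant $1$. As in \cite[Proposition 1]{HRW}, add $M-1$ positive constants with squares in $[\Delta/2,\Delta]$, where $\Delta=\min\{1,T\rho\}$. Each has weight at least $\theta_0/M$, so their total weight is at least $1/3$. Alternatively, add the indicator of an event of probability $1/(n+1)$. With probability at least $1/e$ the sample misses this event, and both weights are $1/2$. These examples give
\begin{equation}\label{eq:easy}
\cE_B\ge\frac{\min\{1,T\rho\}}{18},\qquad\cE_B\ge\frac1{4e(n+1)} .
\end{equation}
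This settles the case $T\ge4$. For $T<4$, set
\[
\lambda^2=\max\Big\{\frac1{(1-3\alpha)\delta},\ \log M\Big\},\qquad c_1=\min\{\alpha/18,\ c_\alpha^2/9\}.
\]

Suppose first that $\lambda^2\le c_1\delta n$. Choose an integer $w\in[\lambda\sqrt n,\lambda\sqrt n+2)$ with $n-w$ odd. Then $w\le3\lambda\sqrt n$, so Proposition \ref{prop:low} and the second part of Lemma \ref{lem:binom} apply. Since $w^2/n\le\lambda^2+8$ and $(1+\alpha)/(1-3\alpha)\le1+\eta$,
\[
(M-1)\Pro[W>w]\ge c(\eta)Me^{-(1+\alpha)\lambda^2/2}\ge c(\eta)\min\{1,Me^{-(1+\eta)/(2\delta)}\}.
\]
Since $w/n\ge\sqrt\rho$, we also have $\delta\sigma w/n\ge c(\eta)\min\{\delta^2\sqrt\rho,\delta B\rho\}$. Together with \eqref{eq:easy}, this proves the lower bound.

Suppose now that $\lambda^2>c_1\delta n$. Then $\delta\le C(\eta)\rho$ or $\delta^2\le C(\eta)/n$. In both cases $\delta^2\sqrt\rho\le C(\eta)\rho$, so \eqref{eq:easy} suffices if $T\ge1$. If $T<1$, we show that $\cE_B\ge c(\eta)$. For $n<4/c_1$, this follows from \eqref{eq:easy}. For $n\ge4/c_1$, we must have $\log M>c_1\delta n$. The first case then applies to $M'=\lfloor e^{c_1n/2}\rfloor\le M$, and gives $\cE_B(n,M,T)\ge\cE_B(n,M',T)\ge c(\eta)$.
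\end{proof}

\section{Proof of Theorem \ref{thB}}

We apply Theorem \ref{thA} with $B=\infty$. Let $\Lambda=\log(nM^2)$, so that $Me^{-\Lambda/2}=n^{-1/2}$.

If $0<\delta\le(1-\eta)/\Lambda$, then $Me^{-(1-\eta)/(2\delta)}\le n^{-1/2}$, and $\Psi_{1-\eta}\le T\rho+\sqrt{\rho/n}=O(\rho)$. The same bound holds if $\delta=0$. If $\delta\ge(1+\eta)/\Lambda$, then $Me^{-(1+\eta/2)/(2\delta)}\ge n^{-1/2}e^{\eta\Lambda/8}$ and $\delta^2\rho^{-1/2}\ge\Lambda^{-5/2}\sqrt n$. Hence
\[
\Psi_{1+\eta/2}/\rho\ge\min\big\{\rho^{-1},\ \Lambda^{-5/2}\sqrt n,\ \Lambda^{-5/2}e^{\eta\Lambda/8}\big\}.
\]
The right-hand side tends to infinity when $\log M=o(n^{1/5})$, which proves the first part.

For the second part, $\delta=O(\rho^{1/4})$ implies $\Psi_{1/2}=O(\rho)$. Conversely, suppose that $\delta/\rho^{1/4}\to\infty$ along a subsequence. Along it,
\[
\delta\log M=\frac{\delta}{\rho^{1/4}}\Big(\frac{\log^5M}{n}\Big)^{1/4}\to\infty .
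\]
So eventually $Me^{-3/(4\delta)}\ge1$, and $\Psi_{3/2}/\rho\ge\min\{\rho^{-1},\delta^2\rho^{-1/2}\}\to\infty$.

In the third part, $\rho=n^{-1+o(1)}$, $\delta=n^{o(1)}$ and $Me^{-s/(2\delta)}=n^{\beta-s/(2\tau)+o(1)}$. Take $s=1\pm\eta$, let $n\to\infty$, and then let $\eta\downarrow0$.\qed

\section{Proof of Theorem \ref{thC}}

In this section $T\in(0,4)$ is fixed, and constants may depend on it. We consider a sequence of problems that are admissible for $\cE^{(I)}(n,M,T)$, with $I\to\infty$ and $I\sqrt\rho\to0$. The sample size $k$ is always $n+i$, with $i\ge0$ fixed.

For $0\le t\le1$, let $\Var_{k,t}$ and $\Cov_{k,t}$ refer to the weights proportional to $\theta_j^ke^{-t\ell_j(Z_{k+1})/T}$, which join $\theta^k$ to $\theta^{k+1}$. Differentiating in $t$ gives
\begin{equation}\label{eq:path}
\Gamma_k(u)=\frac1T\int_0^1\E\Cov_{k,t}\big(u(Z_{k+1}),\ell(Z_{k+1})\big)\,dt .
\end{equation}
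Let $v_k(t)=\E\Var_{k,t}(f(X_{k+1}))$, so that $v_k(0)=V_k$. Along such a path, each weight changes by a factor in $[e^{-1/T},e^{1/T}]$, and therefore so does every variance. In particular, if $V_n=O(\sqrt\rho)$, then $V_{k-1}$ and $V_k$ are $O(\sqrt\rho)$.

The main step is to show that $v_k$ is nearly constant. Let $\chi(z)=\partial_y\log p(y|x)$, so that $\E[\chi(Z)^2|X]\le I$. The first lemma allows us to replace a sample point by an independent one.

\begin{Lemma}\label{lem:dec}
Assume that $V_n=O(\sqrt\rho)$, and fix $q\ge2$ and $C_0>0$. Given the sample, let $J=(J_1,\dots,J_q)$ consist of independent indices with law $\theta^k$. Let $Z$ be independent of $J$ and of the sample. Then
\[
\E\varphi(J,Z_k)-\E\varphi(J,Z)=o(\sqrt\rho),
\]
uniformly over functions with $|\varphi(J,z)|\le C_0(1+|\chi(z)|)\,|f_{J_1}(x)-f_{J_2}(x)|$.
\end{Lemma}

\begin{proof}
The mutual information between $J$ and $(Z_1,\dots,Z_k)$ is at most $q\log M$. By independence and symmetry, that between $J$ and $Z_k$ is at most $q\rho$. Let $g_1$ and $g_0$ be densities of $(J,Z_k)$ and $(J,Z)$ with respect to a common measure. The Kullback--Leibler divergence dominates $\int(\sqrt{g_1}-\sqrt{g_0})^2$, so the Cauchy--Schwarz inequality gives
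\[
\Big(\int\varphi\,(g_1-g_0)\Big)^2\le2q\rho\int\varphi^2(g_1+g_0).
\]
We have $\int\varphi^2g_0\le CIV_k$. Since $\Var_k(f(X_k))\le e^{1/T}\Var_{k-1}(f(X_k))$, we also have $\int\varphi^2g_1\le CIV_{k-1}$. The right-hand side above is thus $O(I\rho^{3/2})=o(\rho)$.
\end{proof}

\begin{Proposition}\label{prop:stat}
If $V_n=O(\sqrt\rho)$, then
\[
\sup_{0\le t\le1}|v_k(t)-V_k|=o(\sqrt\rho),\qquad V_{k+1}-V_k=o(\sqrt\rho),\qquad A_{k+1}-A_k=o(\sqrt\rho).
\]
\end{Proposition}

\begin{proof}
For a function $\Phi(\theta,z)$ of a probability vector and a point, let $\nabla\Phi$ be its derivative at $u=0$ when $\theta$ is replaced by the weights proportional to $\theta_je^{uf_j(x)}$. Fix $t$, and put $\omega_j=e^{-t\ell_j(z)/T}$. Let $\Phi(\theta,z)$ be the covariance of $f(x)$ and $\ell(z)$ under the weights proportional to $\theta_j\omega_j$. Then $\nabla\Phi$ is the mixed central moment of $(f,f,\ell)$ under those weights. The same moment appears in the derivative of $v_k$:
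\begin{equation}\label{eq:vprime}
v_k'(t)=-T^{-1}\E\nabla\Phi(\theta^k,Z).
\end{equation}

We approximate $\Phi$ by a polynomial in $\theta$. Write $\Phi=N\av\omega^{-2}$, where the average is under $\theta$ and
\[
N=\frac12\sum_{i,j}\theta_i\theta_j\omega_i\omega_j(f_i-f_j)^2(f_i+f_j-2y).
\]
We have $|N|+|\nabla N|\le C\Var_\theta(f(x))$ and $|\nabla\av\omega|\le2$. Given $\eps>0$, choose a polynomial $\pi$ within $\eps$ of $u\mapsto u^{-2}$ in $C^1[e^{-1/T},1]$, and set $\tilde\Phi=N\pi(\av\omega)$. Then
\begin{equation}\label{eq:approx}
|\nabla\Phi-\nabla\tilde\Phi|\le C\eps\Var_\theta(f(x)).
\end{equation}
With $q=2+\deg\pi$, expanding $\pi$ gives
\[
\tilde\Phi(\theta,z)=\sum_{j_1,\dots,j_q}\theta_{j_1}\cdots\theta_{j_q}K(j_1,\dots,j_q,z),\qquad|K|+|\partial_yK|\le C(\eps)|f_{j_1}-f_{j_2}|,
\]
where $K$ is smooth in $y$ and the bound is uniform in $t$.

We now integrate by parts, once in $Y$ and once in $Y_k$. There are no boundary terms, because $p(\cdot|x)$ is absolutely continuous with compact support. The weights $\theta^k$ do not depend on $Y$, and they depend on $Y_k$ through the factors $e^{2Y_kf_j(X_k)/T}$. Hence
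\[
\E\big[(\chi+\partial_y)\tilde\Phi\big](\theta^k,Z)=0,\qquad
\E\big[(\chi+\partial_y+\tfrac2T\nabla)\tilde\Phi\big](\theta^k,Z_k)=0 .
\]
The second expectation equals $\E\varphi(J,Z_k)$, where $J$ has $q+1$ coordinates and
\[
\varphi=\chi K+\partial_yK+\frac2TK\sum_{i=1}^q(f_{J_i}-f_{J_{q+1}}).
\]
By Lemma \ref{lem:dec}, replacing $Z_k$ by $Z$ changes it by $o(\sqrt\rho)$. Subtracting the first identity, we get $\E\nabla\tilde\Phi(\theta^k,Z)=o(\sqrt\rho)$, uniformly in $t$. By \eqref{eq:vprime} and \eqref{eq:approx}, $\sup_t|v_k'(t)|\le C\eps V_k+o(\sqrt\rho)$. As $\eps$ is arbitrary, the first claim follows.

Lemma \ref{lem:dec}, at sample size $k+1$ and with $\varphi=\frac12(f_{J_1}-f_{J_2})^2$, gives $v_k(1)=V_{k+1}+o(\sqrt\rho)$. This proves the second claim.

For the third, let $g_j=R_k(f_j)-\min_iR_k(f_i)\in[0,1]$. Then $\Delta_j\le g_j+\max_i|(P-P_k)\cL_i|$, and $\av{g^2}_k\le\av g_k\le T\rho$ by \eqref{eq:entropy}. With Hoeffding's inequality, this gives $\E\av{\Delta^2}_k=O(\rho)$. Apply \eqref{eq:path} to the constants $u_j=\Delta_j$, and use $\Var(\ell)\le4\Var(f)$:
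\[
|A_k-A_{k+1}|\le C\big(V_k\,\E\av{\Delta^2}_k\big)^{1/2}=O(\rho^{3/4}).\qedhere
\]
\end{proof}

The constant $\kappa(T)$ comes from a deterministic inequality.

\begin{Lemma}\label{lem:H}
For $0\le l\le1$, let
\[
H(l)=\max_{0\le u\le1}\Big\{l(1-u^2)-T\,\frac{1-u}{1+u}\Big\}.
\]
Then $H$ is $1$-Lipschitz with values in $[0,\kappa(T)]$. For any weights on the dictionary and almost every $z$,
\[
\Var(\ell(z))-T\Var(f(x))\le\Cov\big(H(\ell(z)),\ell(z)\big).
\]
\end{Lemma}

\begin{proof}
The function $H$ is a maximum of affine functions with slopes in $[0,1]$, and $H(0)=0$. For $l=1$, the maximum is attained where $u(1+u)^2=T$, which gives $H(1)=\kappa(T)$.

The function $\nu(u)=(1-u)/(1+u)$ satisfies
\[
\nu(uv)=\frac{\nu(u)+\nu(v)}{1+\nu(u)\nu(v)}\le\nu(u)+\nu(v)\qquad(0\le u,v\le1).
\]
Let $0\le s<r\le1$, and let $u$ attain $H(s^2)$. Using $us/r$ in the definition of $H(r^2)$, we get $H(r^2)-H(s^2)\ge r^2-s^2-T\nu(s/r)$. Multiplying by $r^2-s^2$,
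\[
(H(r^2)-H(s^2))(r^2-s^2)\ge(r^2-s^2)^2-T(r-s)^2 .
\]
Average this over pairs of residuals, and use $|r_i-r_j|\le|f_i-f_j|$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thC}]
We may assume that $e_n\ge0$. Then $V_n\le A_n=O(\sqrt\rho)$, and Proposition \ref{prop:stat} applies. By Lemma \ref{lem:H} and \eqref{eq:path},
\[
\Gamma_k(\ell)-\int_0^1v_k(t)\,dt\le\Gamma_k(H(\ell)).
\]
Put $h_j=PH(\ell_j)\in[0,1]$ and $m_k=\E\av h_k$. By \eqref{eq:AD}, \eqref{eq:Gl}, \eqref{eq:Gu} and Proposition \ref{prop:stat},
\[
e_k\le\kappa(T)\sqrt{\rho/2}+m_k-m_{k+1}+o(\sqrt\rho).
\]
The same proposition gives $e_k=e_n+o(\sqrt\rho)$. Averaging over $n\le k<n+K$, for a fixed integer $K$, we obtain
\begin{equation}\label{eq:avg}
e_n\le\kappa(T)\sqrt{\rho/2}+\frac{m_n-m_{n+K}}K+o(\sqrt\rho).
\end{equation}

It remains to control the middle term. Write $\theta=\theta^n$ and $\theta'=\theta^{n+K}$, and let $\cK$ be the sum of the two Kullback--Leibler divergences between them. By the definition of the weights, exchangeability and \eqref{eq:AD},
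\[
\cK=\frac1T\sum_{i=n+1}^{n+K}\big(\av{\ell(Z_i)}_n-\av{\ell(Z_i)}_{n+K}\big),\qquad
\E\cK=\frac KT(A_n+D_{n+K})\le CK\sqrt\rho .
\]
Let $\mu,\mu'$ and $\sigma,\sigma'$ be the means and standard deviations of $h$ under $\theta,\theta'$. Since $(h_i-h_j)^2\le4P(f_i-f_j)^2$,
\[
\E(\sigma+\sigma')^2\le8(V_n+V_{n+K})\le(C+o(1))\sqrt\rho .
\]
In both displays, $C$ does not depend on $K$.

Let $\beta=\sum_j\sqrt{\theta_j\theta'_j}$, so that $\beta\ge e^{-\cK/2}$ by Jensen's inequality. By the Cauchy--Schwarz inequality,
\[
\Big|\sum_j\sqrt{\theta_j\theta_j'}\,(h_j-\mu)\Big|
=\Big|\sum_j\sqrt{\theta_j}\,(h_j-\mu)\Big(\sqrt{\theta_j'}-\beta\sqrt{\theta_j}\Big)\Big|\le\sigma\sqrt{1-\beta^2}.
\]
The same holds with $\mu'$ and $\sigma'$. Hence $\beta|\mu-\mu'|\le(\sigma+\sigma')\sqrt{1-\beta^2}$, which is the inequality of \cite{Nis}. For any $L>0$, distinguishing the cases $\cK>L$ and $\cK\le L$,
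\[
|\mu-\mu'|\le\min\big\{1,(\sigma+\sigma')\sqrt{e^{\cK}-1}\big\}\le\cK/L+e^{L/2}(\sigma+\sigma')\sqrt{\cK}.
\]
Taking expectations,
\[
\limsup_{n\to\infty}\frac{|m_n-m_{n+K}|}{K\sqrt\rho}\le C\Big(\frac1L+\frac{e^{L/2}}{\sqrt K}\Big).
\]
Insert this in \eqref{eq:avg}, let $K\to\infty$, and then let $L\to\infty$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thC}]
Recall that $a(1+a)^2=T$. Fix $0<\gamma<\min\{a,1-a\}$, and put $b=1-\gamma$ and $d=b^2-a^2$. Let $Y$ be independent of $X$, with density $\gamma^{-1}\cos^2(\pi y/(2\gamma))$ on $[-\gamma,\gamma]$. Its Fisher information is $\pi^2/\gamma^2$, which is eventually at most $I$. Let $f_0(X),\dots,f_{M-1}(X)$ be independent with values in $\{a,b\}$, where
\[
\Pro[f_0=b]=\tfrac12-(1-\gamma)\sqrt{\rho/2},\qquad\Pro[f_j=b]=\tfrac12\quad(j\ge1).
\]
All the losses lie in $[(a-\gamma)^2,1]$, and $\Delta_j=\Delta:=(1-\gamma)d\sqrt{\rho/2}$ for $j\ge1$.

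For $j\ge1$, write $(P-P_n)f_j^2=dW_j/(2n)$. The $W_j$ are independent sums of $n$ symmetric signs. Let $J$ be the first index that maximizes $W_j$. Apply the second part of Lemma \ref{lem:binom} with $(1+\alpha)(1-\gamma/2)^2<1$. It shows that $W_J>(1-\gamma/2)\sqrt{2n\log M}$ with probability tending to $1$. On this event,
\[
R_n(f_J)-R_n(f_0)\le-\frac{\gamma d}2\sqrt{\rho/2}+(P-P_n)f_0^2-2P_n[Y(f_J-f_0)].
\]
The index $J$ depends only on the design, so the last two terms have second moments $O(1/n)=o(\rho)$. Hence $\theta^n_0\to0$ in probability, and $A_n=(1+o(1))\Delta$.

On $\{a,b\}$, the loss is an affine function of the prediction, with slope $a+b-2Y$. So \eqref{eq:path} gives
\[
e^{-1/T}V_n\le\int_0^1v_n(t)\,dt\le\frac{T}{(a+b-2\gamma)^2}\,\Gamma_n(\ell).
\]
In particular $V_n=O(\sqrt\rho)$, and Proposition \ref{prop:stat} applies. It gives $V_n=\int_0^1v_n(t)\,dt+o(\sqrt\rho)$ and, with \eqref{eq:max},
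\[
\Gamma_n(\ell)=A_{n+1}+D_{n+1}+o(\sqrt\rho)\le\big(1-(a-\gamma)^2+o(1)\big)\sqrt{\rho/2}.
\]
Consequently,
\[
\liminf_{n\to\infty}\frac{e_n}{\sqrt{\rho/2}}\ge(1-\gamma)(b^2-a^2)-\frac{T(1-(a-\gamma)^2)}{(a+b-2\gamma)^2}.
\]
As $\gamma\downarrow0$, the right-hand side tends to $(1-a^2)(1-T/(1+a)^2)=\kappa(T)$. The statement about $\cE$ follows by taking $I=\rho^{-1/4}$.
\end{proof}

\end{document}
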